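# Testing the Efficiency of an Unobserved Market Portfolio from a Random Subset of Assets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask what $n$ assets, drawn independently at random from an arbitrarily large universe, reveal about the efficiency of a market portfolio whose weights are unknown. The answer depends on $s$, the share of market value in the largest fraction $1/n$ of the assets. Suppose return variances and the price of risk are bounded. If the CAPM holds, a long-only portfolio computed from the subset's means and covariances alone prices the whole universe with expected mean absolute error $O(s)$. No factor structure is assumed. If mean returns also have bounded range, this yields a test that detects any universe in which every long-only portfolio misprices assets by a large enough multiple of $s$. For $s\ge 4/n$, no test does better in the worst case, apart from a constant factor. For random subsets, then, the conjecture of Roll and Ross holds as a restriction on the size of violations of Green's duality condition. An example shows that the condition itself can fail on almost all subsets.

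---

THE CAPITAL ASSET PRICING MODEL (CAPM) asserts that the market portfolio is mean-variance efficient. Roll [14] objected that this cannot be tested without observing every asset and its market weight. One implication of the model does not mention the weights, however: some efficient portfolio must hold all assets in positive amounts. Roll [14] and Roll and Ross [15] conjectured that this implication might allow inferences about the market from subsets of assets.

Green [6] took that conjecture as the first motive for his duality theory. He proved that a frontier has no positively weighted portfolio exactly when some nontrivial hedge portfolio has zero cost, zero mean, and non-negative covariance with every asset. But he also observed that one additional asset can create or destroy such a portfolio. He concluded that restrictions on subsets require more structure, and left open what it should be.

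This paper shows that the structure need not concern how assets covary. It is enough that the subset be drawn at random, that variances be bounded by some $\sigma^2$, and that market value not be too concentrated. Concentration enters through one number, the share $s$ of market value in the largest fraction $1/n$ of the assets, where size and fractions are measured relative to the sampling probabilities. Assets that can never be drawn count toward $s$. There are three main results.

First, the CAPM restricts subsets. Hedge portfolios of Green's type may exist on a subset, but their smallest covariance with its assets, suitably normalized, is $O(\sigma^2s)$ in root mean square.

Second, the subset identifies a market proxy. Suppose the price of risk is at most $\Gamma$. A quadratic program in the moments of $2n$ drawn assets produces a long-only portfolio which, under the CAPM, prices the entire universe with expected mean absolute error $O(\Gamma\sigma^2s)$. When market weights are at most a constant multiple of the sampling probabilities, this is $O(1/n)$. The value-weighted index of the same subset, which requires knowledge of the weights, can have errors of order $n^{-1/2}$.

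Third, $\Gamma\sigma^2s$ is the resolution of the best possible test, for $s\ge4/n$ and means with range at most $2\Gamma\sigma^2$. Mispricing above a constant multiple of this level can be detected, whatever the size of the universe. Below another constant multiple, there are economies that no test can tell apart. We also give the corresponding result for moments estimated from normal returns.

Earlier responses to Roll's objection use other kinds of information. Kandel [10] shows that a given index can be rejected if the omitted wealth is small and its variance is bounded. Our subset may contain a vanishing fraction of wealth. Kandel and Stambaugh [11] and Shanken [16] assume a bound on the correlation between a given proxy and the market, whereas we construct the proxy and prove its accuracy. Tiemann [17] gives conditions under which positive weights pass to a subset when the Arbitrage Pricing Theory (APT) holds exactly. Best and Grauer [2] and Brennan and Lo [4] show that positively weighted frontier portfolios are fragile or rare. Levy and Roll [12] find that modest changes in sample moments make a given proxy efficient. Those three papers concern the assets in hand, and ours concerns the assets that are not.

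Our method is related to numerical integration, where it is known that reweighting a random sample can improve on the rate $n^{-1/2}$. Bach [1] treats signed weights. Hayakawa, Lyons, and Oberhauser [8], Hayakawa [7], and Neumayer, Schäfer, and Ullrich [13] treat positive weights, and [7] obtains the rate $d/n$ in dimension $d$. Bullins et al. [5] bound the distance from a mean to the convex hull of a sample in general norms. We need a bound that is free of the dimension and that also controls the weights and the errors within the sample, and we prove one directly. Our proofs use the standard device of deleting one observation; see Bousquet and Elisseeff [3].

Section I sets out the notation. Section II derives the restrictions on subsets. Section III constructs the proxy and the test and proves the test's optimality. Section IV treats examples and estimated moments, and Section V concludes. Three lemmas are proved in the Appendix.

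## I. Notation and Market Concentration

The universe consists of $N$ assets with returns $\tilde R_i$, mean vector $E$, and covariance matrix $V$. We assume throughout that

$$V_{ii}\le\sigma^2\quad\text{for all } i. \tag{1}$$

The matrix $V$ may be singular. We write $V_{ik}=\langle\xi_i,\xi_k\rangle$ for vectors $\xi_i$ in a Euclidean space, so that $|\xi_i|\le\sigma$. A vector of ones is denoted by $q$. A portfolio is *long-only* if its weights are non-negative and sum to one.

For an intercept $r$ and a position $z\ge0$, the pricing errors and their average sizes are

$$\alpha_i(r,z)=E_i-r-(Vz)_i,\qquad \varepsilon_1(r,z)=\sum_i\pi_i|\alpha_i|,\qquad \varepsilon_2(r,z)=\Big(\sum_i\pi_i\alpha_i^2\Big)^{1/2}.$$

Here $\pi$ is the vector of sampling probabilities, some of which may be zero. The CAPM holds, with long-only market portfolio $m$ and price of risk $\gamma\ge0$, if

$$E=rq+\gamma Vm. \tag{2}$$

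For $\gamma>0$, this is the first-order condition for $m$ to be efficient, and $r$ is the zero-beta rate.

Assets $i_1,i_2,\ldots$ are drawn independently from $\pi$. An asset drawn twice is listed twice. The symbol $\mathbb E$ denotes expectation over the draws, and $n\ge2$ throughout. The concentration of a long-only portfolio is

$$s_n(m)=\max\{t'm:\ 0\le t_i\le1 \text{ for all } i,\ \ t'\pi\le1/n\}. \tag{3}$$

If $\pi$ is uniform, this is the weight on the $N/n$ largest holdings. We always have $1/n\le s_n(m)\le1$. If $m\le K\pi$, then $s_n(m)\le K/n$.

We will need an approximate converse to the last statement. Let $s=s_n(m)$, $K=ns$, and $S=\{i:m_i>K\pi_i\}$. Then $\pi(S)\le1/n$. Otherwise $t_i=1/(n\pi(S))$ on $S$, with zeros elsewhere, would be feasible in (3) and would give $t'm>s$. It follows that $m(S)\le s$. Since $K\ge1$, some long-only $m^\circ$ lies between $\min(m,K\pi)$ and $K\pi$. It satisfies

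$$m^\circ\le ns\,\pi,\qquad \sum_i|m_i-m_i^\circ|\le2s. \tag{4}$$

## II. Restrictions on Subsets

A portfolio of $n$ assets cannot generally track the market with a standard deviation smaller than order $n^{-1/2}$. Pricing, however, depends only on the covariances of the tracking error with individual assets. There are few directions with which many assets covary strongly, and one can try to keep the tracking error away from them. The first theorem shows that this can be done without short sales, for every covariance matrix.

For weights $x\in R^n$ on the first $n$ draws, let

$$d_i=(Vm)_i-\sum_{j=1}^nV_{i\,i_j}x_j$$

be the covariance of asset $i$ with the tracking error.

**THEOREM 1:** *Assume (1), and let $m$ be any long-only portfolio. There is a rule that assigns to the $n$ draws a long-only portfolio $x$ of the drawn assets such that, for every asset $i$ in the universe,*

$$\mathbb E\Big[d_i^2+\frac1n\sum_{j=1}^nd_{i_j}^2+\frac{\sigma^4}{n}\sum_{j=1}^nx_j^2\Big]\le\big(130\,\sigma^2s_n(m)\big)^2. \tag{5}$$

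*Proof:* Rescale so that $\sigma=1$, and put $s=s_n(m)$. For a probability vector $\nu$ on the assets, let $\Phi(x,\nu)$ be the left side of (5) with $d_i^2$ replaced by $\sum_i\nu_id_i^2$. The rules form a finite product of simplices. The function $\Phi$ is continuous, convex in the rule, and linear in $\nu$. By the minimax theorem, it suffices to find, for each $\nu$, a rule with $\Phi\le(130s)^2$.

Apply Lemma 2A to the portfolio $m^\circ$ in (4), with

$$K=ns,\qquad X_i=(\xi_i,1),\qquad B=\Big(\sum_i(\nu_i+\pi_i)\xi_i\xi_i'\Big)\oplus1.$$

Since $\operatorname{tr}B\le3$, the lemma gives $F_t\le192n^2s^2/(t(t+1))$. Let $t_0=\lfloor n/2\rfloor$ and $F=F_{t_0}$. Then $t_0(t_0+1)\ge n^2/5$, so $F\le(31s)^2$. Because $F_t$ is nonincreasing, we can choose $t$ with $t_0<t\le n$ and

$$F_{t-1}-F_t\le2F/n. \tag{6}$$

Let $w\ge0$ be the coefficients of the projection in Lemma 2A for the first $t$ draws, with $w_j=0$ for $j>t$. The residual is $e=(g,c,-w)$, where

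$$g=\sum_im_i^\circ\xi_i-\sum_jw_j\xi_{i_j},\qquad c=1-\sum_jw_j.$$

By the definition of the norm in that lemma,

$$\mathbb E\Big[\sum_i(\nu_i+\pi_i)\langle\xi_i,g\rangle^2+c^2+\frac{|w|^2}n\Big]\le F. \tag{7}$$

Next consider the drawn assets. For $j>t$, the draw $i_j$ is independent of $g$, so (7) gives $\mathbb E\langle\xi_{i_j},g\rangle^2\le F$. For $j\le t$, let $e^j$ be the residual when draw $j$ is deleted, and let $g^j$ be its first block. Independence gives $\mathbb E\langle\xi_{i_j},g^j\rangle^2\le F_{t-1}\le F$. Lemma 2A and (6) give

$$\mathbb E|g^j-g|^2\le n\,\mathbb E\|e^j-e\|^2\le2F.$$

Hence $\mathbb E\langle\xi_{i_j},g\rangle^2\le(1+\sqrt2)^2F\le6F$. Together with (7), this yields

$$\mathbb E\Big[\sum_i\nu_i\langle\xi_i,g\rangle^2+\frac1n\sum_j\langle\xi_{i_j},g\rangle^2+\frac{|w|^2}{n}\Big]\le7F.$$

It remains to make the weights sum to one. Put $x=w/(q'w)$ if $c<0$, and $x=w+(c/n)q$ otherwise. Then $\sum_j|x_j-w_j|=|c|$ and $|x|\le|w|+n^{-1/2}$. By (4), each $d_i$ differs from $\langle\xi_i,g\rangle$ by at most $|c|+2s$. Minkowski's inequality gives

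$$\Phi^{1/2}\le\sqrt{7F}+\sqrt2\,(\sqrt F+2s)+1/n\le130s.$$

Q.E.D.

The rule in Theorem 1 depends on unobserved quantities, but its existence has observable consequences. For a hedge $y\in R^n$ of the drawn assets, with payoff $\tilde R_y$, define

$$\Delta=\max_y\Big\{\min_{j\le n}\operatorname{cov}(\tilde R_y,\tilde R_{i_j}):\ \sum_jy_j=0,\ \ \sum_jy_jE_{i_j}=0,\ \ n\sum_jy_j^2\le1\Big\}. \tag{8}$$

The last constraint fixes the scale, and it allows positions of $\pm1/n$ in every asset. The number $\Delta\ge0$ measures the margin by which Green's dual system can be solved on the subset. If $\Delta>0$, the subset's frontier contains no long-only portfolio.

**COROLLARY:** *Assume (1). If a long-only portfolio $m$ lies on the minimum-variance frontier of the universe, then*

$$(\mathbb E\Delta^2)^{1/2}\le130\,\sigma^2s_n(m).$$

*Proof:* The first-order condition makes $Vm$ a linear combination of $q$ and $E$. Every $y$ feasible in (8) is therefore uncorrelated with $m$. With $x$ as in Theorem 1,

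$$\min_j\operatorname{cov}(\tilde R_y,\tilde R_{i_j})\le\operatorname{cov}(\tilde R_y,\tilde R_x)=-\sum_jy_jd_{i_j}\le\Big(\frac1n\sum_jd_{i_j}^2\Big)^{1/2}.$$

Now apply (5). Q.E.D.

This is a restriction of the kind Roll and Ross sought. The left side involves only the first two moments of the subset, and the right side requires only bounds on variances and on concentration.

## III. From the Subset to the Universe

The Corollary can reject the CAPM, but it does not say whether a subset detects every substantial failure of the model. This section shows that it does, and determines how large the failure must be.

Fix a bound $\Gamma>0$ on the price of risk and draw $2n$ assets. We form a proxy from the first $n$ and choose its weights to price all $2n$.

**P:** Minimize, over $r\in R$ and $z\in R^n$ with $z\ge0$ and $q'z\le\Gamma$,

$$\sum_{j=1}^{2n}\Big(E_{i_j}-r-\sum_{l=1}^nV_{i_ji_l}z_l\Big)^2+\sigma^4\sum_{l=1}^nz_l^2.$$

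The objective is strictly convex. Let $(\hat r,\hat z)$ be the solution, and regard $\hat z$ as a position in the universe. It is a long-only portfolio multiplied by a price of risk in $[0,\Gamma]$. The program uses neither market weights nor their concentration. Nevertheless, it competes with every long-only portfolio of all $N$ assets.

**THEOREM 2:** *Assume (1). For every long-only portfolio $m$, every $r$, and every $\gamma\in[0,\Gamma]$,*

$$\mathbb E\,\varepsilon_1(\hat r,\hat z)\le18\,\varepsilon_2(r,\gamma m)+2100\,\Gamma\sigma^2s_n(m). \tag{9}$$

*In particular, if the CAPM holds with $\gamma\le\Gamma$, the expected mean absolute pricing error over the universe is at most $2100\,\Gamma\sigma^2s_n(m)$.*

*Proof:* Rescale so that $\sigma=1$. Put $s=s_n(m)$, $\varepsilon=\varepsilon_2(r,\gamma m)$, and $a_j^*=\alpha_{i_j}(r,\gamma m)$. Make one more draw. For a feasible point $\theta$ of P, let $a_j(\theta)$ be the pricing error of draw $j$, and let $Q(\theta)$ be the objective with the sum extended to $j=2n+1$.

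Let $\theta^+$ minimize $Q$. For $j\in J=\{n+1,\ldots,2n+1\}$, let $\theta^j$ minimize $Q-a_j^2$. Then $\theta^{2n+1}=(\hat r,\hat z)$. The draws in $J$ are exchangeable, so

$$\mathbb E\,\varepsilon_1(\hat r,\hat z)=\frac1{n+1}\sum_{j\in J}\mathbb E|a_j(\theta^j)|. \tag{10}$$

By Lemma 3A, $|a_j(\theta^j)|\le11|a_j(\theta^+)|$ for all but at most ten indices in $J$.

For the exceptional indices we use a cruder bound. The first-order condition for the intercept gives $\sum_{l\ne j}a_l(\theta^j)=0$. Also, $a_l(\theta^j)-a_l^*$ is a constant independent of $l$, plus a term of absolute value at most $2\Gamma$. Therefore

$$|a_j(\theta^j)|\le|a_j^*|+\frac1{2n}\sum_{l\ne j}|a_l^*|+4\Gamma.$$

Substituting both bounds in (10), and using $\mathbb E|a_l^*|\le\varepsilon$, we obtain

$$\mathbb E\,\varepsilon_1(\hat r,\hat z)\le11\Big(\frac{\mathbb EQ(\theta^+)}{n+1}\Big)^{1/2}+2\varepsilon+\frac{40\Gamma}{n+1}. \tag{11}$$

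Finally, let $x$ be the portfolio that Theorem 1 assigns to the first $n$ draws. The point $(r,\gamma x)$ is feasible, and its pricing errors are $a_j^*+\gamma d_{i_j}$. The draws in $J$ are independent of $x$. Hence (5) and Minkowski's inequality give

$$(\mathbb EQ(\theta^+))^{1/2}\le\sqrt{2n+1}\,(\varepsilon+130\Gamma s).$$

Insert this in (11) and use $1/n\le s$. Q.E.D.

We now turn to testing. Consider universes that satisfy (1) and whose means lie in an interval of length $2\Gamma\sigma^2$. The CAPM with $\gamma\le\Gamma$ implies this bound on the means. For $1/n\le s\le1$ and $\delta>0$, the hypotheses are as follows.

**H0:** Equation (2) holds for some $r$, some $\gamma\in[0,\Gamma]$, and some long-only $m$ with $s_n(m)\le s$.

**H1:** $\varepsilon_1(r,\gamma m)\ge\delta$ for every $r$, every $\gamma\in[0,\Gamma]$, and every long-only $m$.

The test solves P, draws $n$ further assets, and computes their mean absolute pricing error,

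$$W=\frac1n\sum_{j=2n+1}^{3n}|\alpha_{i_j}(\hat r,\hat z)|.$$

**THEOREM 3:** *For the universes just described:*

(i) *The test that rejects H0 when $W\ge\delta/2$ errs with probability at most $4200\,\Gamma\sigma^2s/\delta$ under either hypothesis.*

(ii) *Suppose $s\ge4/n$ and $\delta\le\Gamma\sigma^2s/288$. There are two universes, one satisfying H0 and one satisfying H1, on which the error probabilities of any test based on $3n$ draws sum to at least $3/4$. This holds even if the test observes the joint distribution and the market weights of the drawn assets.*

*Proof:* (i) Under H0, Theorem 2 gives $\mathbb EW\le2100\,\Gamma\sigma^2s$, and Markov's inequality applies.

Under H1, condition on the first $2n$ draws. Then $W$ is an average of $n$ independent non-negative terms with mean $a=\varepsilon_1(\hat r,\hat z)\ge\delta$. The terms lie in an interval of length $4\Gamma\sigma^2$, so each has variance at most $4\Gamma\sigma^2a$. Chebyshev's inequality gives

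$$\Pr(W<\delta/2)\le16\Gamma\sigma^2/(na)\le16\Gamma\sigma^2s/\delta.$$

(ii) We hide a small class of assets, in the spirit of Kandel [10]. Let $\pi$ be uniform and returns normal. There are four types of asset, with factor loadings

$$(1,0),\qquad(0,1),\qquad(1,1),\qquad(0,-1).$$

If $v_i$ is the loading of asset $i$, let

$$V_{ik}=\frac{\sigma^2}3\big(v_i'v_k+\mathbf 1\{i=k\}\big). \tag{12}$$

The fourth type is a fraction $1/(12n)$ of the assets. Each of the other types has $M$ members. Put $h=s/12$ and take $M>4/h$. Give the four types the total market weights

$$1-5h/4,\qquad h/8,\qquad h/8,\qquad h,$$

divided equally within types, and set $E=\Gamma Vm$. Since $ns\ge4$ and $N/M\le72/23$, we have $m\le ns\,\pi$. This universe satisfies H0. Its market loading is $\mu=(1-9h/8,\,-3h/4)$.

To form the second universe, give the assets of the fourth type the loading and mean of the first type. Retain (12), the other means, and the market weights. The two universes produce the same data unless an asset of the fourth type is drawn, which has probability at most $1/4$. It remains to verify H1 in the second universe.

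Let $y$ hold the total amounts $1$, $h/4$, and $-(1+h/4)$ in the original members of the first three types, divided equally. It costs nothing, and its loading is $u=(-h/4,-1)$. Every asset in the second universe has $v_i'u\le-h/4$ and $y_i\le1/M<h/4$. Hence all components of $Vy$ are negative. On the other hand, $u'\mu\ge h/2$ and $y'm>0$, so

$$y'E=\frac{\Gamma\sigma^2}3(u'\mu+y'm)\ge\frac{\Gamma\sigma^2h}6.$$

For every $r$ and every $z\ge0$, it follows that

$$\frac{\Gamma\sigma^2h}6\le y'E-z'Vy=y'\alpha(r,z)\le\Big(1+\frac h4\Big)\frac NM\,\varepsilon_1(r,z)\le4\,\varepsilon_1(r,z). \tag{13}$$

Thus $\varepsilon_1(r,z)\ge\Gamma\sigma^2s/288$. Q.E.D.

The lower bound does not rely on one very large asset, since all weights in the first universe are at most $ns$ times the equal weight. Nor does the verification of H1 use the bound $\Gamma$: inequality (13) excludes every non-negative price of risk.

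## IV. Special Cases and Sample Moments

### A. Size Distributions and Missing Assets

Suppose assets are drawn in proportion to a rough measure of size, and no market weight exceeds $K$ times its sampling probability. Then $s_n(m)\le K/n$. Mispricing of size $\delta$ can be detected from a number of assets of order $K\Gamma\sigma^2/\delta$, however large $N$ may be.

Suppose, in addition, that assets making up a share $h$ of wealth can never be drawn. Human capital is the usual example. Then $s_n(m)\le h+K/n$. The missing assets put a floor of order $\Gamma\sigma^2h$ under our error bounds, but larger failures of the model remain detectable.

Equal-probability sampling can be much less informative. If $N\ge n$ and the $i$th largest weight is proportional to $i^{-1/p}$, with $p>1$, then $s_n(m)$ is of order $n^{-(1-1/p)}$. At $p=1$ it is approximately $1-\log n/\log N$. A rough measure of size is therefore valuable when the size distribution has a heavy tail.

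### B. Signs of the Weights on a Subset

One might hope to replace the Corollary by the statement that most subsets have a positively weighted frontier portfolio. Green [6, Section IV.D] suspected that general-equilibrium versions of the APT would have this property on subsets of reasonable size. Without further restrictions, they do not.

*Example 1:* There are four equally numerous types, with loadings

$$(1,1),\qquad(3,3),\qquad(1,3),\qquad(3,1),$$

and $V_{ik}=v_i'v_k+\mathbf 1\{i=k\}$. The total market weights are $.05$, $.05$, $.05$, and $.85$, divided equally within types. The market loading is $\mu=(2.8,1.2)$. Let (2) hold with a fixed $\gamma>0$. With normal returns, this is an equilibrium for a representative investor with exponential utility. It satisfies two-factor APT pricing up to terms of order $1/N$.

Let $\pi$ be uniform, so that $s_n(m)\le3.4/n$, and let $n\to\infty$ with $n^2/N\to0$. With probability tending to one, the draws are distinct and each type appears $(1/4+o(1))n$ times. Consider the hedge whose totals in the four types are

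$$\tfrac34(-1,-1,1,1)+\tfrac1n(-2,\,0,\,3.5,\,-1.5),$$

divided equally among the drawn members. It costs nothing. Its loading is $(-3,7)/n$, which is orthogonal to $\mu$, so its mean is $O(1/N)$. A transfer of size $O(1/N)$ between the first two types makes the mean exactly zero.

The covariances of this hedge with drawn assets of the four types, multiplied by $n$, converge to

$$4-3,\qquad12-3,\qquad18+3,\qquad-2+3.$$

All four are positive. Also, $n\sum_jy_j^2\to9$. Hence, with probability tending to one,

$$\Delta\ge\frac{1-o(1)}{3n}.$$

The CAPM is exactly true here, yet almost no subset has a long-only portfolio anywhere on its frontier. A test based on signs would almost always reject. The example also shows that the order $1/n$ in the Corollary cannot be improved.

### C. The Value-Weighted Index of the Subset

The customary proxy weights the drawn assets by market value. In Example 1, let $\hat\mu$ be its loading. By the central limit theorem for ratios, $\sqrt n(\hat\mu-\mu)$ has a nonsingular normal limit. The distance from $\mu$ to the line through the origin and $\hat\mu$ is therefore of exact order $n^{-1/2}$ in probability.

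The four loadings affinely span the plane, so no intercept can absorb this discrepancy. Residual risk contributes only $O(1/N)$ to $\varepsilon_1$. Thus, for every intercept and every price of risk in $[0,\Gamma]$, the index has mean absolute pricing error of order at least $n^{-1/2}$ in probability. If $\gamma\le\Gamma$, the solution of P has expected error $O(1/n)$, although it makes no use of market values.

### D. Estimated Moments

Now suppose the test observes only $T\ge2$ periods of returns on the $3n$ drawn assets. The return vectors are normal, independent and identically distributed over time, and independent of the draws. The universes and hypotheses are those of Theorem 3, and $C$ denotes a universal constant that may change from line to line.

**THEOREM 4:** (i) *If $T\ge\log n$, there is a test that errs with probability at most $C\lambda/\delta$ under either hypothesis, where*

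$$\lambda=\Gamma\sigma^2s+\frac\sigma{\sqrt T}+\Gamma\sigma^2\sqrt{\frac{\log n}T}.$$

(ii) *If $s\ge4/n$, $\Gamma^2\sigma^2T\ge1$, and $\delta\le\max\{\Gamma\sigma^2s,\ \sigma/\sqrt T\}/288$, there is a pair of universes, one satisfying each hypothesis, on which the error probabilities of any test sum to at least $3/4$.*

*Consequently, if $s\ge4/n$ and $\log n\le(\Gamma\sigma)^{-2}\le T$, the smallest detectable mispricing is of exact order $\Gamma\sigma^2s+\sigma/\sqrt T$.*

*Proof:* (i) Let $\hat E$ and $\hat V$ be the unbiased sample moments of the whole universe. Only their entries for drawn assets will be used. Put

$$c_i=\min\{1,\sigma/\hat V_{ii}^{1/2}\},\qquad\bar V_{ik}=c_ic_k\hat V_{ik}.$$

Then $\bar V$ is positive semidefinite and satisfies (1). The function $ab-\min(a,\sigma)\min(b,\sigma)$ is nondecreasing in $a,b\ge0$. Applying this to the two sample standard deviations gives

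$$|\bar V_{ik}-\hat V_{ik}|\le\max\{|\hat V_{ii}-V_{ii}|,\ |\hat V_{kk}-V_{kk}|\}.$$

Each $\hat V_{ik}-V_{ik}$ is an average of $T-1$ independent centered products of normal variables. So $\bar V_{ik}-V_{ik}$ has root mean square at most $C\sigma^2/\sqrt T$. Bernstein's inequality [18, Section 2.8] and a union bound show that its largest absolute value over the drawn assets has expectation at most $C\sigma^2\sqrt{\log n/T}$.

Solve P and compute the statistic, now called $\hat W$, with $(\hat E,\bar V)$ in place of $(E,V)$. Reject when $\hat W\ge\delta/4$.

Under H0, condition on the time series and apply Theorem 2 to the universe $(\hat E,\bar V)$. In that universe, the true $(r,\gamma m)$ has pricing errors

$$\hat E_i-E_i-\gamma\sum_k(\bar V_{ik}-V_{ik})m_k.$$

Their root mean square over the time series is at most $(\sigma+C\Gamma\sigma^2)/\sqrt T$. Hence $\hat W$ has expectation at most $C\lambda$, and Markov's inequality bounds the probability of rejection.

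Under H1, let $W$ use the same fitted intercept and position but the true moments. The last $n$ draws are independent of the fit. As in Theorem 3, therefore, $\Pr(W<\delta/2)\le C\lambda/\delta$. Moreover,

$$|\hat W-W|\le\frac1n\sum_{j=2n+1}^{3n}|\hat E_{i_j}-E_{i_j}|+\Gamma\max_{j,l\le3n}|\bar V_{i_ji_l}-V_{i_ji_l}|.$$

The right side has expectation at most $C\lambda$. Markov's inequality completes the argument.

(ii) Theorem 3(ii) covers the term $\Gamma\sigma^2s$. For the other term, put $h=1/(12\Gamma\sigma\sqrt T)\le1/12$. Use (12) with only the first three types, each with $M>4/h$ members, and uniform $\pi$. Let $m$ have the totals $(1-h/4,\,h/8,\,h/8)$, and let $w$ have the totals $(h,0,-h)$, divided equally within types. Compare the mean vectors

$$E^0=\Gamma Vm,\qquad E^1=\Gamma V(m+w).$$

The components of both are bounded in absolute value by $\Gamma\sigma^2$. Since $m\le3\pi$, the first satisfies H0.

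Define $y$ and $u$ as before, with the new $h$. The loading of $m+w$ is $(1-h/8,\,-3h/4)$, and $y'(m+w)>0$. Thus $y'E^1\ge\Gamma\sigma^2h/6$. By (13), $E^1$ satisfies H1 with $\delta=\sigma/(288\sqrt T)$.

Even if all assets are observed, the Kullback–Leibler divergence between the two distributions of the data is only

$$T\Gamma^2w'Vw/2\le T\Gamma^2\sigma^2h^2/2=1/288.$$

By Pinsker's inequality, their total variation distance is below $1/4$.

For the final assertion, note that $\Gamma^2\sigma^2\log n\le1$ makes the third term of $\lambda$ no larger than the second. Q.E.D.

The quantity $\Gamma\sigma$ bounds the market's Sharpe ratio per period. The condition $\log n\le(\Gamma\sigma)^{-2}$ is therefore mild at short return intervals. For daily returns with $\sigma=.05$ and $\Gamma=3$, it reads $\log n\le44$.

## V. Concluding Remarks

Can a subset of assets tell us whether the market portfolio could be efficient? If the subset is random, and variances, the range of means, and the price of risk are bounded, it can. The worst-case accuracy of the answer is set by the concentration of market value. It does not depend on the number of assets left out or on the number of factors, and knowing the market weights of the drawn assets does not improve its order. The useful information lies in the margin by which Green's dual system can be solved, because the system may be solvable on almost every subset of an economy in which the CAPM is true.

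Three qualifications apply. First, the stocks listed on an exchange are not a random sample of all wealth. They can serve as the population from which one draws, but everything else must then be counted in $s$. Second, passing the test is evidence that some long-only portfolio nearly prices the universe. It does not show that this portfolio is the actual market. Third, our constants are far too large to serve as practical critical values. The theorems determine orders of magnitude, and a sharply calibrated version of the test remains to be found.

## Appendix

**LEMMA 1A:** *Let $a_1,\ldots,a_k$ and $b_1,\ldots,b_k$ be vectors of length at most one in a Euclidean space of dimension at least $k$. Let $A$ be an operator with singular values $\lambda_1\ge\lambda_2\ge\cdots$, and put $M_{jl}=\langle a_j,Ab_l\rangle$. Suppose $M_{jl}\le0$ for $j\ne l$, and $Mw\ge0$ for some strictly positive $w$. Then*

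$$\sum_{j=1}^kM_{jj}^2\le8\sum_{j=1}^k\lambda_j^2.$$

*Proof:* The hypotheses imply $h_j\equiv M_{jj}\ge0$, and they pass to principal submatrices. We may therefore assume $h_1\ge\cdots\ge h_k>0$. Define $P_{jj}=0$ and $P_{jl}=-M_{jl}w_l/(h_jw_j)$ for $l\ne j$. The matrix $P$ is non-negative, with row sums at most one. For any index set $J$, the principal minors satisfy

$$\det M_J=\det(I-P_J)\prod_{j\in J}h_j. \tag{A1}$$

We use the probabilistic form of the matrix-tree theorem. Independently for each $j$, draw an arrow from $j$ to $l$ with probability $P_{jl}$, and no arrow with the remaining probability. Let $Z$ be the adjacency matrix. By linearity of the determinant in each row, $\det(I-P_J)$ is the expectation of $\det(I-Z_J)$. If $J$ contains no cycle, $Z_J$ is nilpotent and this determinant is one. If $J$ contains a cycle, its indicator is a left null vector of $I-Z_J$ and the determinant is zero. Thus $\det(I-P_J)$ is the probability that $J$ contains no cycle.

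Fix $p$ with $2p-1\le k$. Consider the $2^{p-1}$ sets consisting of the index 1 and one index from each of the pairs $\{2,3\},\ldots,\{2p-2,2p-1\}$. We claim that, for every realization of the arrows, one of these sets contains no cycle.

The cycles are disjoint and have length at least two. Choosing two indices from each gives a matching. The listed pairs form another matching, and a union of two matchings is bipartite. Take a proper two-coloring of this union. The indices up to $2p-1$ that have the color of index 1 form the required set.

It follows that one of these sets, $J$, has $\det(I-P_J)\ge2^{1-p}$. Hadamard's inequality gives $|\det M_J|\le\lambda_1\cdots\lambda_p$. By (A1),

$$h_1h_3\cdots h_{2p-1}\le(2\lambda_1)(2\lambda_2)\cdots(2\lambda_p)$$

for every such $p$. For nonincreasing non-negative sequences, domination of all partial products implies domination of the sums of squares [9, Section 3.3]. Hence $\sum_ph_{2p-1}^2\le4\sum_{j\le k}\lambda_j^2$. Since $h_{2p}\le h_{2p-1}$, the result follows. Q.E.D.

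For the next lemma, let $X_1,\ldots,X_N$ lie in a Euclidean space $\mathcal H$, with $|X_i|^2\le2$. Let $B$ be positive semidefinite on $\mathcal H$, and let $m^\circ\le K\pi$ be long-only. On $\mathcal H\oplus R^n$, define

$$G=(B\oplus0)+I/n,\qquad[a,b]=\langle a,Gb\rangle,\qquad\|a\|^2=[a,a].$$

With $u_j$ the $j$th unit vector of $R^n$, put

$$b_j=(X_{i_j},u_j),\qquad b=\Big(\sum_im_i^\circ X_i,\ 0\Big).$$

For $J\subset\{1,\ldots,n\}$, let $e_J$ be $b$ minus its projection, in the norm $\|\cdot\|$, onto the convex cone generated by $\{b_j:j\in J\}$. By symmetry, $\mathbb E\|e_J\|^2$ depends only on $t=|J|$. Call it $F_t$. The sequence $F_t$ is nonincreasing.

**LEMMA 2A:** *For $1\le t\le n$,*

$$F_t\le\frac{48(1+\operatorname{tr}B)K^2}{t(t+1)}.$$

*Moreover, if $|J|=t$ and $j\in J$, then $\mathbb E\|e_{J\setminus\{j\}}-e_J\|^2\le F_{t-1}-F_t$.*

*Proof:* Take $J=\{1,\ldots,t\}$. Write $e=e_J$, $e^j=e_{J\setminus\{j\}}$, and $D_j=e^j-e$. The first-order conditions for projection onto a cone are

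$$[e,b_l]\le0\quad(l\in J),\qquad[e,b-e]=0,$$

and likewise for $e^j$ with $l\ne j$. They give $[e,D_j]=-[e,b-e^j]\ge0$. Consequently

$$\|D_j\|^2\le\|e^j\|^2-\|e\|^2, \tag{A2}$$

which proves the second assertion.

The vector $e^j$ is independent of $i_j$, and its $u_j$ coordinate is zero. Writing $a_+=\max(a,0)$, we have

$$\|e^j\|^2=[e^j,b]\le K\sum_i\pi_i[e^j,(X_i,0)]_+=K\,\mathbb E\big([e^j,b_j]_+\mid e^j\big).$$

Summing over $j$ gives

$$tF_{t-1}\le K\,\mathbb E\sum_{j\in J}[e^j,b_j]_+. \tag{A3}$$

Write $b-e=\sum_lw_lb_l$, and call $j$ active if $w_j>0$. If $j$ is inactive, then $e^j=e$ and its term in (A3) vanishes. If $j$ is active, then $D_j\ne0$, because its $u_j$ coordinate is $w_j$.

For active $l$ we have $[e,b_l]=0$, so $[D_j,b_l]=[e^j,b_l]$. This is nonpositive when $l\ne j$. Furthermore,

$$\sum_lw_l[D_j,b_l]=[e^j,b-e]=\|e^j\|^2-[e^j,e]\ge0,$$

since $\|e\|\le\|e^j\|$.

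Lemma 1A therefore applies to the active indices, with the operator $A=G^{1/2}$, the unit vectors $AD_j/|AD_j|$, and the vectors $b_l/\sqrt3$. The $n$ largest eigenvalues of $G$ sum to at most $1+\operatorname{tr}B$. Hence

$$\sum_{j\text{ active}}\frac{[e^j,b_j]^2}{\|D_j\|^2}\le\Lambda\equiv24(1+\operatorname{tr}B).$$

By (A2), (A3), and the Cauchy–Schwarz inequality,

$$tF_{t-1}\le K\big(\Lambda t(F_{t-1}-F_t)\big)^{1/2}.$$

If $F_t=0$, there is nothing to prove. Otherwise,

$$\frac1{F_t}-\frac1{F_{t-1}}\ge\frac{F_{t-1}-F_t}{F_{t-1}^2}\ge\frac t{K^2\Lambda}.$$

Summing these inequalities from 1 to $t$ gives $F_t\le2K^2\Lambda/(t(t+1))$. Q.E.D.

**LEMMA 3A:** *In the notation of the proof of Theorem 2, for every realization of the draws, $|a_j(\theta^j)|\le11|a_j(\theta^+)|$ for all but at most ten $j\in J$.*

*Proof:* For a direction $\phi=(\rho,w)\in R\times R^n$, put $v=\sum_{l\le n}w_l\xi_{i_l}$ and

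$$L_j(\phi)=\rho+\langle\xi_{i_j},v\rangle,\qquad H(\phi)=\sum_{j=1}^{2n+1}L_j(\phi)^2+|w|^2.$$

Then $a_j(\theta+\phi)=a_j(\theta)-L_j(\phi)$, and the positive definite form $H$ is the quadratic part of $Q$.

First suppose $q'w=0$, and put $D=\sum_{l\le n}L_l(\phi)^2+|w|^2$. Then

$$|v|^2=\sum_{l\le n}w_lL_l(\phi)\le D/2.$$

For $j\in J$, the number $L_j(\phi)$ differs from the average of $L_1(\phi),\ldots,L_n(\phi)$ by at most $2|v|$. That average has absolute value at most $\sqrt{D/n}\le\sqrt{D/2}$. So $L_j(\phi)^2\le9D/2$. Since $H(\phi)\ge D+L_j(\phi)^2$, we obtain

$$L_j(\phi)^2\le\tfrac9{11}H(\phi)\quad\text{when }q'w=0.$$

Let $\phi^*$ be $H$-orthogonal to this hyperplane, with $H(\phi^*)=1$. Decomposing an arbitrary $\phi$ and applying the Cauchy–Schwarz inequality gives

$$L_j(\phi)^2\le\big(\tfrac9{11}+L_j(\phi^*)^2\big)H(\phi).$$

Because $\sum_jL_j(\phi^*)^2\le1$, at most ten indices have $L_j(\phi^*)^2>1/11$. Every other $j\in J$ satisfies

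$$L_j(\phi)^2\le\tfrac{10}{11}H(\phi)\quad\text{for all }\phi. \tag{A4}$$

For such a $j$, take $\phi=\theta^+-\theta^j$. Both points are minimizers over the same convex set. The derivative of $Q-a_j^2$ at $\theta^j$ in the direction $\phi$ is therefore non-negative, and that of $Q$ at $\theta^+$ is nonpositive. Subtracting gives

$$H(\phi)-L_j(\phi)^2\le a_j(\theta^+)L_j(\phi).$$

By (A4), the left side is at least $L_j(\phi)^2/10$. Hence $|L_j(\phi)|\le10|a_j(\theta^+)|$. Since $a_j(\theta^j)=a_j(\theta^+)+L_j(\phi)$, the result follows. Q.E.D.

## REFERENCES

1. F. Bach. "On the Equivalence between Kernel Quadrature Rules and Random Feature Expansions." *Journal of Machine Learning Research* 18 (2017), 714–51.
2. M. J. Best and R. R. Grauer. "Positively Weighted Minimum-Variance Portfolios and the Structure of Asset Expected Returns." *Journal of Financial and Quantitative Analysis* 27 (1992), 513–37.
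3. O. Bousquet and A. Elisseeff. "Stability and Generalization." *Journal of Machine Learning Research* 2 (2002), 499–526.
4. T. J. Brennan and A. W. Lo. "Impossible Frontiers." *Management Science* 56 (2010), 905–23.
5. B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. "The First-Order Oracle Complexity of Lipschitz Convex Optimization in Nondual Settings." arXiv:2609.20687, 2026.
6. R. C. Green. "Positively Weighted Portfolios on the Minimum-Variance Frontier." *Journal of Finance* 41 (1986), 1051–68.
7. S. Hayakawa. "Convex-Geometric Error Bounds for Positive-Weight Kernel Quadrature." arXiv:2605.05705, 2026.
8. S. Hayakawa, T. Lyons, and H. Oberhauser. "Estimating the Probability That a Given Vector Is in the Convex Hull of a Random Sample." *Probability Theory and Related Fields* 185 (2023), 705–46.
9. R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis.* Cambridge: Cambridge University Press, 1991.
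10. S. Kandel. "On the Exclusion of Assets from Tests of the Mean Variance Efficiency of the Market Portfolio." *Journal of Finance* 39 (1984), 63–75.
11. S. Kandel and R. F. Stambaugh. "On Correlations and Inferences about Mean-Variance Efficiency." *Journal of Financial Economics* 18 (1987), 61–90.
12. M. Levy and R. Roll. "The Market Portfolio May Be Mean/Variance Efficient After All." *Review of Financial Studies* 23 (2010), 2464–91.
13. S. Neumayer, M. Schäfer, and T. Ullrich. "Random Nodes with Positive Weights: Richter-Tchakaloff Rules and Optimal Positive Quadrature." arXiv:2610.32699, 2026.
14. R. Roll. "A Critique of the Asset Pricing Theory's Tests; Part I: On Past and Potential Testability of the Theory." *Journal of Financial Economics* 4 (1977), 129–76.
15. R. Roll and S. A. Ross. "Comments on Qualitative Results for Investment Proportions." *Journal of Financial Economics* 5 (1977), 265–68.
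16. J. Shanken. "Multivariate Proxies and Asset Pricing Relations: Living with the Roll Critique." *Journal of Financial Economics* 18 (1987), 91–107.
17. J. Tiemann. "Exact Arbitrage Pricing and the Minimum-Variance Frontier." *Journal of Finance* 43 (1988), 327–38.
18. R. Vershynin. *High-Dimensional Probability.* Cambridge: Cambridge University Press, 2018.
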